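# Synthesis of Recursive Processes from the Full μ-calculus with an Asymptotically Optimal Number of Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura, Togashi and Shiratori synthesize a finite-state process in the limit from facts in a fragment of the μ-calculus, keeping every output consistent with the facts read so far. We give a randomized algorithm with the same guarantees for the whole calculus. For a fixed alphabet and a sequence of facts chosen independently of the coin tosses, it revises its output $O(n^2)$ times in expectation on an $n$-state target. We determine the optimal worst-case value up to an additive $O(\log n)$, and the algorithm attains it. Every deterministic consistent algorithm needs $2^{\Omega(n^2)}$ revisions in the worst case. The analysis counts the $n$-state processes modulo strong equivalence up to a polynomial factor.

**Keywords:** Process Synthesis, Inductive Inference, μ-calculus, Mind Changes, Bisimulation, Asymptotic Enumeration

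## 1 Introduction

This paper strengthens the convergence theorem of Kimura, Togashi and Shiratori [14, Theorem 9]. Their algorithm reads formulae true of an unknown recursive process. After each one it outputs a process satisfying all those read so far, and the outputs converge to the target up to strong equivalence. The nesting of fixed points in the input is restricted, and no bound is given on the number of times the output is revised.

We remove the restriction and determine how many revisions are needed. For an alphabet of $k$ actions and $n\ge2$, put

$$\theta=\frac{2^k-1}{2^{k+1}-1},\qquad B(n)=(k\ln2)\,n^2-n\ln n+(1+\ln\theta)\,n+\frac{\ln n\,(\ln n-\ln\ln n)}{(k+1)\ln2}.$$

On any fixed sequence of facts about an $n$-state target, our algorithm makes at most $B(n)+O(\log n)$ revisions in expectation. Every algorithm whose outputs satisfy the facts needs $B(n)-O(\log n)$ in the worst case, and a deterministic one needs $e^{B(n)-O(\log n)}$. Theorem 14 gives the full statement.

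Fix an alphabet $\mathcal A$ of $k\ge1$ actions. Implied constants may depend on $k$, and $\log$ has base 2. A *process* is a closed term of the grammar

$$p::=\mathbf 0\mid a.p\mid p+p\mid c$$

with finitely many defining equations $c\stackrel{\rm def}{=}p$. Transitions $p\xrightarrow{a}q$, strong bisimulations and strong equivalence $\sim$ are as in [18]. A *class* is an equivalence class of $\sim$. We use the same letter for a process and its class.

A *system* on a finite set $V$ of states is a subset of $V\times\mathcal A\times V$. Writing one equation for each state turns the states into processes. A system is *reduced* if no two distinct states are strongly equivalent. This can be tested in polynomial time [12].

A *presentation* of size $n$ is a reduced system on $\{1,\dots,n\}$ in which every state is reachable from state 1. It denotes the process at state 1. Every process $p$ is equivalent to a presentation, which is unique up to renaming the states $2,\dots,n$. We write $|p|$ for its size and $N(n)$ for the number of classes of size $n$. An automorphism is a bisimulation, so a reduced system has no nontrivial automorphism. Hence a class of size $n$ has exactly $(n-1)!$ presentations.

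*Formulae* are the closed expressions of the μ-calculus [16],

$$f::=\mathbf{tt}\mid x\mid f\vee f\mid\neg f\mid\langle a\rangle f\mid\mu x.f,$$

where $x$ occurs under an even number of negations in the body of $\mu x.f$. The relation $\models$ and the dual operators $\mathbf{ff},\wedge,[a],\nu$ have their usual meaning. A formula is *modal* if it has no fixed-point operator. We use the following known results.

**Proposition 1** [8, 9], [14, Propositions 2 and 3] *Equivalent processes satisfy the same formulae, and inequivalent processes are separated by a modal formula. For each $p$ there is a formula $\mathcal F(p)$, written with the dual operators and without $\neg$ or $\mu$, such that $q\models\mathcal F(p)$ iff $q\sim p$.* □

**Proposition 2** [11] *Model checking of formulae on finite systems is in UP. That is, it has certificates of polynomial length, checkable in polynomial time, such that a true instance has exactly one certificate and a false instance has none.* □

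**Proposition 3** [3], building on [10] *For every NP witness relation there is a probabilistic polynomial-time algorithm with an NP oracle which, on an instance having a witness, fails with probability at most $1/2$ and otherwise returns a uniformly distributed witness.* □

## 2 Synthesis algorithm

The algorithm knows the target only through the formulae it reads. In particular, it is given no bound on the size of the target.

**Definition 4** *A* fact *of $p$ is a formula that $p$ satisfies. A sequence of facts of $p$ is an* enumeration of facts *if it contains, up to logical equivalence, every fact of $p$ written without $\neg$ or $\mu$.* □

The enumerations of [14] meet this condition, even when they are cut down to the fragment admitted there. As in [14], the order of the facts is arbitrary. The sequence is fixed before the algorithm runs, so it does not depend on any coin tosses.

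**Definition 5** *A* synthesizer *$M$ is an on-line strategy, possibly randomized, which reads facts $f_1,f_2,\dots$ of any process and after $f_t$ outputs a process $p_t$ satisfying $f_1,\dots,f_t$. It must accept at least the modal facts, and it need not be computable. It makes a* revision *in round $t\ge2$ if $p_t\not\sim p_{t-1}$. We write $R_M(p)$ for the supremum, over finite sequences of modal facts of $p$, of the expected number of revisions.* □

Our lower bounds concern $R_M$, so they use only modal facts. Our upper bounds hold for arbitrary facts.

The algorithm of [13, 15] accepts formulae without $\neg$, $\vee$ or $\mu$. The extension in [14] admits $\vee$ and $\mu$, provided that no fixed point lies inside a $\mu$ and no $\mu$ lies inside a $\nu$. If convergence is the only aim, Gold's identification by enumeration [7] already removes these restrictions: list the classes by size and output the first that satisfies the facts. We do not claim this observation as new. Both Gold's method and the algorithm of [14] are deterministic, and Section 3 shows that this forces exponentially many revisions.

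The idea of guessing a consistent hypothesis at random is also known. It gives logarithmically many mind changes for enumerated classes of functions (see Freivalds, Bārzdiņš and Podnieks [6]) and logarithmically many errors for finite concept classes (Maass [17]). Algorithm 1 adapts this idea, truncating each draw so that every round terminates. The recent bound of Chase and Mehalel [5] for randomized proper learners requires finite Littlestone dimension, which the class of all processes lacks. The main new ingredients here are a lower bound that constrains all targets simultaneously (Theorem 9) and the count of processes (Theorem 12).

A *weight* is a computable function $w$ from classes to positive rationals, of total at most 1, such that from a rational $\delta>0$ one can compute an $s$ with $\sum_{|q|>s}w(q)\le\delta$. We write $w(S)$ for the total weight of a set $S$ of classes.

**Algorithm 1 (Synthesis algorithm with weight $w$)**

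**Input:** *Facts $f_1,f_2,\dots$ of a process, with no restriction on their form.*

**Output:** *Presentations $p_1,p_2,\dots$.*

**Round $t$:** *Let $S_t$ be the set of classes satisfying $f_1,\dots,f_t$, and let $\varepsilon_t=4^{-t}$.*

1. *If $t>1$ and $p_{t-1}\models f_t$, output $p_t=p_{t-1}$ and end the round.*
2. *Find a member $q_0$ of $S_t$ of least size.*
3. *Compute $s\ge|q_0|$ with $\sum_{|q|>s}w(q)\le\varepsilon_tw(q_0)/2$.*
4. *Using fresh coins, draw a member of the finite set $\{q\in S_t:|q|\le s\}$. Its distribution must be within total variation distance $\varepsilon_t/2$ of the one proportional to $w$. Output a presentation of it.* □

Step 4 can be carried out with a bounded number of fair coins by rounding the probabilities. By step 3, the draw is within total variation distance $\varepsilon_t$ of the distribution $w(q)/w(S_t)$ on the whole of $S_t$.

**Theorem 6** *Let Algorithm 1 read any sequence of facts of $p$.*

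*(i) For all coin tosses, every round terminates and $p_t$ satisfies $f_1,\dots,f_t$.*

*(ii) The expected number of revisions is at most $\ln(1/w(p))+1$.*

**Proof.** (i) Model checking is decidable, and the search in step 2 stops because $p\in S_t$. Induction on $t$ gives $p_t\in S_t$.

(ii) By monotone convergence we may assume that the sequence has finite length $T$. Put $\omega=w(p)$ and $W_t=w(S_t)$, so that $1\ge W_1\ge\dots\ge W_T\ge\omega$. After round 1, a revision occurs exactly when a draw is made. Let $E_t$ be the expected number of revisions after round $t$ if a draw is made in round $t$. With $\eta_t=\varepsilon_t(1+\ln(1/\varepsilon_t))$, we prove by downward induction that

$$E_t\le\ln(W_t/\omega)+\sum_{i\ge t}\eta_i.\tag{1}$$

This holds for $t=T$, since $E_T=0$.

Let $\psi(x)=1+\ln(x/\omega)$ for $x\ge\omega$, and $\psi(x)=0$ for $x<\omega$. This function is nondecreasing, and $\int_0^x\psi=x\max\{0,\ln(x/\omega)\}$. For $q\in S_t$, put $y(q)=W_i$ if $i\le T$ is the first index with $q\notin S_i$, and put $y(q)=0$ if there is no such index. The induction hypothesis gives

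$$E_t\le\mathbb E\,\psi(y(p_t))+\sum_{i>t}\eta_i.$$

Write $W=W_t$ and $\varepsilon=\varepsilon_t$, and let $0\le x<W$. The set $\{q\in S_t:y(q)>x\}$ equals $S_t\setminus S_i$, where $i\le T$ is the last index with $W_i>x$. Its weight is at most $W-x$. Thus

$$\Pr[y(p_t)>x]\le1-x/W+\varepsilon.$$

Also $y(p_t)\le W$. So $y(p_t)$ is stochastically dominated by $\min\{\xi+\varepsilon W,W\}$, where $\xi$ is uniform on $[0,W]$. With $A=\ln(W/\omega)$ we obtain

$$\mathbb E\,\psi(y(p_t))\le\frac1W\int_{\varepsilon W}^W\psi+\varepsilon\psi(W)\le A-\varepsilon(A+\ln\varepsilon)+\varepsilon(1+A)=A+\eta_t.$$

This proves (1). Take $t=1$ and note that $\sum_{i\ge1}\eta_i=\frac13+\frac49\ln4<1$. □

**Definition 7** *A run* converges in the limit *to $q$ if $p_t$ is the same expression $q$ for all large $t$.* □

**Lemma 8** *On an enumeration of facts of $p$, Algorithm 1 converges in the limit to a presentation of $p$, for all coin tosses. On any infinite sequence of facts of $p$, it converges with probability 1 to a process satisfying the whole sequence.*

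**Proof.** An enumeration contains a formula equivalent to $\mathcal F(p)$. Once it has been read, the output is a presentation of $p$ by Theorem 6(i), and step 1 keeps it for ever. On any sequence of facts, Theorem 6(ii) shows that only finitely many draws occur, with probability 1. The last process drawn satisfies every formula of the sequence. □

## 3 Number of revisions

We first prove a converse of Theorem 6(ii). Eliminating candidates one at a time is the usual way to force a harmonic sum on the worst member of a finite set, as in [4]. We steer the elimination by a potential function, which yields an analogue of Kraft's inequality for all targets together.

**Theorem 9** *Let $M$ be a synthesizer.*

*(i) $\sum_pe^{-R_M(p)}\le9$, where $p$ ranges over all classes.*

*(ii) If $M$ is deterministic, every nonempty finite set $Q$ of classes contains a $q$ with $R_M(q)\ge|Q|-1$.*

**Proof.** Let $Q$ be a nonempty finite set of classes. Choose a separating modal formula for each pair of its members. For $q\in Q$, let $h_q$ be the conjunction of the chosen formulae, each negated if it is false in $q$. Then $q\models h_q$, and no process satisfies two of the $h_q$.

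We choose sets $Q_1=Q$ and $Q_{t+1}=Q_t\setminus\{q_t\}$ and present the facts $f_t=\bigvee_{q\in Q_t}h_q$. Let $x_t(q)=\Pr[p_t\models h_q]$. These numbers sum to 1 over $Q_t$ and depend only on $f_1,\dots,f_t$. We may therefore choose $q_t$ in terms of $x_t$ without seeing the coins. If $p_t\models h_{q_t}$, there is a revision in round $t+1$. Hence

$$R_M(q)\ge c_t:=\sum_{i<t}x_i(q_i)\qquad\text{for every }q\in Q_t.\tag{2}$$

If $M$ is deterministic, choose $q_t$ with $x_t(q_t)=1$ until one class remains. This proves (ii).

Suppose that (i) fails. Take a finite $Q$ on which $R_M$ is finite and $\sum_{q\in Q}e^{-R_M(q)}\ge9$. In round $t$, put

$$u_q=e^{c_t-R_M(q)},\qquad\Phi_t=\sum_{q\in Q_t}(u_q+u_q^2),\qquad D=\sum_{q\in Q_t}(u_q+2u_q^2).$$

Then $\Phi_1\ge9$, and (2) gives $u_q\le1$.

Assume $\Phi_t\ge9$. Then $|Q_t|\ge5$ and $D\ge9$. Since $x_t$ sums to 1, we can choose $q_t$ so that $x=x_t(q_t)$ and $u=u_{q_t}$ satisfy $x\ge(u+2u^2)/D$. Passing to round $t+1$ deletes $q_t$ and multiplies every other $u_q$ by $e^x$. Using $e^x\ge1+x$ and $e^{2x}\ge1+2x$, we get

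$$\Phi_{t+1}\ge\Phi_t-u-u^2+x(D-u-2u^2)\ge\Phi_t+u^2\Bigl(1-\frac{(1+2u)^2}{D}\Bigr)\ge\Phi_t.$$

So the elimination can be continued for ever with $|Q_t|\ge5$. This is impossible, as $Q$ is finite. □

Theorems 6 and 9 together describe the attainable bounds target by target, up to an additive constant.

**Corollary 10** *Let $r$ be a computable function from classes to rationals. If $\sum_pe^{-r(p)}$ diverges, no synthesizer satisfies $R_M(p)\le r(p)+O(1)$ for all $p$. If it converges, and its tails over $|p|>s$ tend to 0 at a computable rate, then Algorithm 1 with a suitable weight makes at most $r(p)+O(1)$ expected revisions on every sequence of facts of every $p$.*

**Proof.** The first claim follows from Theorem 9(i). For the second, let the integer $K$ bound the sum. Compute rationals $w(p)$ between $e^{-r(p)}/(2K)$ and $e^{-r(p)}/K$, and apply Theorem 6. □

The facts in the proof of Theorem 9 are long. Short facts give nearly the same worst-case bounds.

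**Proposition 11** *Let $L=\lceil\log n\rceil$ and $m=n-L-2\ge1$. Modal facts of length $O(n^2\log^2n)$, about a target of size at most $n$, can force $2^{km^2}-1$ revisions from any deterministic synthesizer. They can force $km^2\ln2-1$ expected revisions from any synthesizer.*

**Proof.** Fix $a\in\mathcal A$. To a system $H$ on $\{0,\dots,m-1\}$ add the states $a^i.\mathbf0$ for $0\le i\le L$. Give each $u<m$ an $a$-transition to $a^L.\mathbf0$, and one to $a^i.\mathbf0$ for each $i<L$ such that bit $i$ of $u$ is 1. Finally, add a state $q_H$ with an $a$-transition to each $u<m$. Then $|q_H|\le n$.

For $i\le L$, the formula $l_i=\langle a\rangle^i\mathbf{tt}\wedge[a]^{i+1}\mathbf{ff}$ holds in this system only at $a^i.\mathbf0$. Let $g_u$ be the conjunction of $\langle a\rangle l_L$ and the formulae $\langle a\rangle l_i$ for $i<L$, the latter negated where bit $i$ of $u$ is 0. It holds only at $u$. Thus

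$$q_H\models\langle a\rangle(g_u\wedge\langle b\rangle g_v)\iff(u,b,v)\in H.$$

Let $h_{q_H}$ be the conjunction of these $km^2$ formulae, negated where $(u,b,v)\notin H$. It has length $O(n^2\log^2n)$, and every process satisfies exactly one such conjunction.

Run the elimination of Theorem 9 on the set $Q$ of all $q_H$, presenting $\mathbf{tt},\neg h_{q_1},\neg h_{q_2},\dots$. The conjunction of the first $t$ facts is equivalent to $\bigvee_{q\in Q_t}h_q$, so the expected number of revisions up to round $t$ is again at least $c_t$. Choose $q_t$ to maximize $x_t$ until one class remains. The total is $|Q|-1$ for a deterministic synthesizer, and at least $\sum_{j=2}^{|Q|}1/j\ge\ln|Q|-1$ in general. Here $|Q|=2^{km^2}$. □

To make the optimal bound explicit we must evaluate $N(n)$. For one action, reduced systems are the membership graphs of finite transitive sets that need not be well-founded. The acyclic ones were counted by Policriti and Tomescu [19] and asymptotically by Wagner [20]. Minimal deterministic automata are counted in [2]. We know of no comparable estimate when both cycles and nondeterminism are allowed.

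The difficulty is that a random system is almost never reduced. Typically every state can perform every action, and then all states are equivalent. We find the most probable way of avoiding this collapse. The last step of the lower bound, which identifies states by their successors in a small identified set, follows the method of [1] for random graphs.

**Theorem 12** $\ln N(n)=B(n)+O(\log n)$.

**Proof.** Let $n$ be large. Put $\lambda=2^{k+1}\ge4$ and $L=\lceil\log n\rceil$, and define the integer $J$ by

$$6L\le n\lambda^{-J}<6\lambda L.\tag{3}$$

Then $J=(\ln n-\ln\ln n)/\ln\lambda+O(1)$. Put

$$\theta_J=1-\tfrac12\sum_{j=0}^{J-1}\lambda^{-j}=\theta+(1-\theta)\lambda^{-J}.$$

Since $1/3\le\theta<1/2$, we have $\theta^n\le\theta_J^{\,n-J}\le\theta^n3^J\exp(2n\lambda^{-J})\le\theta^nn^{O(1)}$.

Let $G$ be a random system on $V=\{1,\dots,n\}$, with each of the $kn^2$ transitions present independently with probability $1/2$. Call a state a *root* if every state is reachable from it. Let $P^+$ be the probability that $G$ is reduced, and $P^-$ the probability that it is reduced and has a root. There are $n!\,N(n)$ pairs consisting of a reduced system on $V$ and a root of it. Hence

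$$2^{kn^2}P^-\le n!\,N(n)\le n\,2^{kn^2}P^+.$$

By Stirling's formula, it suffices to prove

$$P^+\le\theta^nn^{J+O(1)}\qquad\text{and}\qquad P^-\ge\theta^nn^{J-O(1)}.\tag{4}$$

*Upper bound.* Given distinct states $z_0,\dots,z_{j-1}$, the *$j$-pattern* of a state $u$ is the set $\{(b,i):i<j,\ u\xrightarrow{b}z_i\}$. There are $2^{kj}$ possible $j$-patterns.

Suppose that $G$ is reduced and that $z_0,\dots,z_{j-1}$ have been chosen, where $0\le j<J$. Group the remaining states into nonempty blocks by their $j$-patterns. By (3), $2^{kj}<n-j$, so some block has two states. If every remaining state had a $b$-transition into every block for every $b$, the partition into the blocks and the singletons $\{z_i\}$ would be a bisimulation. This is impossible in a reduced system. So there are a remaining state $z_j$, an action $a_j$ and a $j$-pattern $\pi_j$ such that $z_j$ has no $a_j$-transition to a remaining state of pattern $\pi_j$.

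Given a list $(z_j,a_j,\pi_j)_{j<J}$, put $Z=\{z_0,\dots,z_{J-1}\}$ and $U=V\setminus Z$. Say that $u\in U$ is *hit at $j$* if its $j$-pattern is $\pi_j$ and $z_j\xrightarrow{a_j}u$. We have shown that every reduced system has a list for which no state of $U$ is hit.

Now fix a list and let $G$ be random. Whether $u$ is hit depends only on the transitions between $u$ and $Z$, so these events are independent for different $u\in U$. Let $\kappa_j$ be the number of $i<j$ for which $\pi_i$ is the restriction of $\pi_j$ to indices below $i$. Then

$$\Pr[u\text{ is hit at }j\text{ and at no }i<j]=2^{-kj-\kappa_j-1}\ge\lambda^{-j}/2.\tag{5}$$

Call $j\ge1$ a *jump* if $\pi_{j-1}$ is not the restriction of $\pi_j$. At a jump $\kappa_j\le j-1$, so the probability in (5) is at least $\lambda^{-j}$. Therefore no state is hit with probability at most

$$\Bigl(\theta_J-\tfrac12\sum_{j\text{ jump}}\lambda^{-j}\Bigr)^{n-J}\le\theta_J^{\,n-J}\prod_{j\text{ jump}}\exp\bigl(-(n-J)\lambda^{-j}/2\bigr).$$

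For $j<J$ we have $(n-J)\lambda^{-j}/2\ge n\lambda^{-J}\ge6L$, so each jump contributes a factor of at most $1/n$. Given $\pi_{j-1}$, there are $2^k$ choices of $\pi_j$ without a jump and at most $n$ with one. Summing over all lists gives

$$P^+\le(kn)^J(2^k+1)^J\theta_J^{\,n-J}\le\theta^nn^{J+O(1)}.$$

*Lower bound.* Fix an action $a$ and a list $z=(z_0,\dots,z_{J-1})$ of distinct states, with $Z$ and $U$ as before. For $0\le j\le J$, let $C_j$ be the set of states that have a $b$-transition to $z_i$ for all $b\in\mathcal A$ and all $i<j$. Thus $V=C_0\supseteq\dots\supseteq C_J$. Put $X=C_J$, $Y=C_{J-1}\setminus C_J$ and $m=\lceil\sqrt L\rceil$. Consider the following conditions.

- (a) No state of $Z$ has an $a$-transition to $z_0$. For each $j<J$, the state $z_j$ has no $a$-transition into $C_j$.
- (b) $|X|=m$ and $|Y|=3L$.
- (c) For $1\le j<J$, the state $z_j$ has an $a$-transition into $C_{j-1}$.
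- (d) The $a$-transitions inside $X$ are exactly those of the path through $X$ in increasing order.
- (e) The states of $U$ have nonempty, pairwise different sets of $a$-successors in $Y$. The states of $Y$ have pairwise different sets of $a$-successors in $X$. Every state of $U$ is reachable from every other state of $U$.

We estimate their probabilities in turn.

The first part of (a) puts $Z$ outside $C_1$. So (a) says exactly that $2J-1$ specified transitions inside $Z$ are absent and that no $u\in U$ is hit, where $a_j=a$ and $\pi_j$ is the full pattern. In this case $\kappa_j=j$ in (5). Hence (a) has probability $2^{1-2J}\theta_J^{\,n-J}\ge\theta^nn^{-O(1)}$.

Given (a), the sets of transitions between $u$ and $Z$ are still independent for different $u\in U$. Each $u$ lies in $X$ with probability $\rho=\lambda^{-J}/\theta_J$ and in $Y$ with probability $(2^k-1)\rho$. So (b) has conditional probability at least

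$$\binom{n-J}{m}\binom{n-J-m}{3L}\rho^{m+3L}\,(1-2^k\rho)^n.$$

We have $(n-J-m)\rho\ge3L\ge m$ by (3), and $\binom xy\ge(x/y)^y$. Thus the product of the first three factors is at least 1. The last factor is at least $n^{-O(1)}$ because $\rho=O(L/n)$.

Now condition on (a) and on sets $X,Y$ satisfying (b). At least $n/2$ states lie in $U\setminus(X\cup Y)$. They remain independent, each being conditioned on not being hit and on lying outside $C_{J-1}$. For $1\le j<J$, consider the event that $u\in C_{j-1}\setminus C_j$, that $z_j\xrightarrow{a}u$, and that no $z_i$ with $i<j$ has an $a$-transition to $u$. Its unconditional probability is $(2^k-1)\lambda^{-j}/2\ge2\lambda^{-J}$. It implies the event on which $u$ is conditioned, so its conditional probability is no smaller. Hence (c) fails with probability at most $J\exp(-n\lambda^{-J})\le1/2$.

Conditions (a)–(c) involve only transitions with an end in $Z$. Fix all such transitions. Then (d) has probability $2^{-m^2}\ge n^{-O(1)}$. Given (d), the $a$-transitions inside $U$ that are not inside $X$ are still independent and fair. For reachability, use paths of length two whose middle state is outside $X$. A union bound shows that (e) fails with probability at most

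$$(n+n^2)2^{-3L}+9L^22^{-m}+n^2(3/4)^{n/2}\le1/2.$$

Altogether, (a)–(e) hold with probability at least $\theta^nn^{-O(1)}$.

Suppose that they hold. For $j<J$, every state of $U$ has an $a$-transition into $Y\subseteq C_j$, and every $z_i$ with $i>j$ has one into $C_{i-1}\subseteq C_j$. Therefore

$$z_j\text{ is the only state outside }\{z_0,\dots,z_{j-1}\}\text{ with no }a\text{-transition into }C_j.\tag{6}$$

Call a set of states *saturated* if it is a union of $\sim$-classes of states of $G$. Saturation is preserved by Boolean operations, and by passing from a set to the set of states with a $b$-transition into it. By (6) and induction, all the sets $\{z_j\}$ and $C_j$ are saturated, and so are $U$, $X$ and $Y$.

By (d), the states of $X$ differ in the length of the longest $a$-path that starts there and stays in $X$. So the singletons of $X$ are saturated. By (e), the same follows for the singletons of $Y$, and then for those of $U$. Thus $G$ is reduced. Any state of $X$ is a root, since it reaches all of $U$ and has transitions to all of $Z$.

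Finally, $C_j$ is determined by $G$ and $z_0,\dots,z_{j-1}$, so (6) shows that $G$ determines $z$. The events for different lists $z$ are therefore disjoint. There are at least $(n/2)^J\ge n^{J-O(1)}$ lists, and the second inequality of (4) follows. □

The count also supplies explicit weights for which the algorithm can be run efficiently. We say that a synthesizer runs in *polynomial time* if, on facts of $p$, round $t$ takes time polynomial in $|p|$ and the total length of $f_1,\dots,f_t$.

**Proposition 13** *For each fixed integer $d\ge1$ there is a weight $w_d$ such that $\ln(1/w_d(p))=\ln N(|p|)+O(|p|^{1/d})$ and Algorithm 1 runs in polynomial time with an NP oracle. If some synthesizer runs in polynomial time without an oracle, then $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** For an integer constant $C$, put

$$\ell(n)=kn^2+\lceil n\log\theta\rceil+2\lceil n^{1/d}\rceil+C,\qquad w_d(p)=(|p|-1)!\,2^{-\ell(|p|)}.$$

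The integer $\ell(n)$ is computable in time polynomial in $n$. By Theorem 12, the classes of size $n$ have total weight $\tau_n=2^{-2n^{1/d}-C+O(1+\log^2n)}$. This gives the stated estimate for $\ln(1/w_d(p))$. Choose $C$ so that $\sum_n2^{n^{1/d}}\tau_n\le1$. The classes of size above $s$ then have weight at most $2^{-s^{1/d}}$. So $w_d$ is a weight, and step 3 may take

$$s=\max\{|q_0|,\ (\ell(|q_0|)+2t+1)^d\}.$$

Since $|q_0|\le|p|$, all outputs have polynomial size. By Proposition 2, steps 1 and 2 can be done with polynomially many NP queries.

For step 4, let $\ell^*=\max_{n\le s}\ell(n)$. Consider the triples $(G,y,v)$ in which $G$ is a presentation of some size $n\le s$, $y$ is the unique certificate of $G\models f_1\wedge\dots\wedge f_t$, and $v$ is a bit string of length $\ell^*-\ell(n)$. These triples have polynomial length and are recognizable in polynomial time. Each class $q\in S_t$ with $|q|\le s$ contributes exactly $2^{\ell^*}w_d(q)$ of them. Run the generator of Proposition 3 up to $2t+1$ times and output $G$ from the first triple returned. If every run fails, output $q_0$. This happens with probability at most $\varepsilon_t/2$, as step 4 allows.

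For the last claim, take a propositional formula in $x_1,\dots,x_m$ and replace each $x_i$ by $\langle a\rangle^i[a]\mathbf{ff}$. If the assignment with true variables $\{x_i:i\in I\}$ satisfies it, the resulting modal formula has the model $\sum_{i\in I}a^i.\mathbf0$, of size at most $m+1$. Conversely, a satisfying assignment can be read off any model in polynomial time. Running the first round of the synthesizer with a polynomial clock, and checking the assignment obtained, puts satisfiability in RP. □

We can now state the improved convergence theorem.

**Theorem 14** *Fix an alphabet of $k\ge1$ actions. Sequences of facts may contain arbitrary μ-calculus formulae and are fixed independently of the coin tosses. Take the weight $w(p)=1/\bigl(|p|(|p|+1)N(|p|)\bigr)$, and let $n\ge2$.*

*(i) For all coin tosses, every round of Algorithm 1 terminates with a process satisfying all facts read so far. On an enumeration of facts of $p$, the outputs converge in the limit to a process $p'\sim p$ with the least possible number of states.*

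*(ii) On any sequence of facts of a target of size $n$, the expected number of revisions is at most $B(n)+O(\log n)$.*

*(iii) Every synthesizer $M$ has $R_M(p)\ge B(n)-O(\log n)$ for all but at most a fraction $1/n$ of the classes $p$ of size $n$.*

*(iv) Every deterministic synthesizer $M$ has $R_M(p)\ge N(n)-1=e^{B(n)+O(\log n)}$ for some $p$ of size $n$. Identification by enumeration attains $(1+o(1))N(n)$.*

*(v) For each fixed $d\ge1$, Algorithm 1 with the weight $w_d$ satisfies (i), runs in polynomial time with an NP oracle, and makes at most $B(n)+O(n^{1/d})$ expected revisions on targets of size $n$.*

*The implied constants depend only on $k$, and in (v) also on $d$.*

**Proof.** The function $w$ is computable and has total 1. The classes of size above $s$ have weight $1/(s+1)$, so $w$ is a weight. Part (i) follows from Theorem 6(i) and Lemma 8, and part (ii) from Theorems 6(ii) and 12.

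By Theorem 9(i), at most $9e^r$ classes have $R_M(p)\le r$. Taking $r=\ln(N(n)/(9n))$ and applying Theorem 12 gives (iii).

The lower bound in (iv) is Theorem 9(ii) for the set of classes of size $n$. Identification by enumeration makes fewer than $\sum_{m\le n}N(m)$ revisions. This sum is $(1+o(1))N(n)$, because Theorem 12 implies $N(n)/N(n-1)\to\infty$.

Part (v) follows from Proposition 13, Lemma 8 and Theorems 6 and 12. □

The independence of the facts from the coins is needed for the revision bounds in (ii) and (v), but not for (i). An adversary who sees the outputs can apply the proof of Theorem 9(ii) to any synthesizer and force $N(n)-1$ revisions.

## 4 Conclusion

Finite-state recursive processes can be synthesized consistently, in the limit, from arbitrary μ-calculus facts. For sequences of facts fixed in advance, the optimal worst-case expected number of revisions on $n$-state targets is $B(n)+O(\log n)$, and one algorithm attains this for every $n$. The lower bounds use only modal facts, so arbitrary nesting of fixed points costs nothing at this precision. The optimum for deterministic synthesis is the exponential of the randomized optimum, up to a polynomial factor.
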